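# Mean and Covariance Estimation Under Heavy Tails: Independent Outliers Need Not Raise the Scatter Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of location and scatter from $N$ samples whose dimension $K$ is proportional to $N$. Of these, $n$ are elliptical, with $\lim n/N>1/2$. The rest are arbitrary, but independent of the directions of the elliptical samples. First, when the elliptical radii have a bounded ratio, we determine the minimax relative Frobenius risk for the inverse scatter matrix up to scale. With $\gamma=\lim K/n$, it converges to $\gamma-\gamma^2/3$ for $\gamma\le1$ and to $1-1/(3\gamma)$ for $\gamma\ge1$. This is also the minimax risk for $n$ clean Gaussian samples. A deterministic polynomial-time algorithm that is given $n$ comes arbitrarily close to it. Second, we give an exponential-time rule that makes any scatter estimator robust, provided that on clean data it has bounded condition number relative to the truth. Apart from an arbitrarily small holdout and tolerance, the rule preserves any given continuous spectral loss. For $\gamma<1$ and bounded radii, it yields bounded condition number and bounded Mahalanobis error. We also show that outliers do raise the best attainable condition number when $\gamma$ is close to one.**

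***Index Terms*—Elliptical distributions, Huber contamination, minimax risk, regularization, robust estimation.**

## I. Introduction

In array processing and finance, the number of samples is often comparable to their dimension, the samples are heavy-tailed, and some are faulty. Sun, Babu and Palomar [1] asked for a joint estimator of mean and covariance that performs well when all three difficulties occur together. They regularized the Cauchy maximum likelihood estimator (MLE), proved existence and uniqueness under explicit conditions, and examined its accuracy by simulation. The question behind their experiments is how much accuracy must be lost relative to clean Gaussian data.

Without outliers, M-estimators [2], [3] cope well with heavy tails, and Tyler's estimator attains the Gaussian rate [4]. Their large-dimensional behavior with outliers is analyzed in [5]. The protection they offer is limited. For example, when the regularization weights are $O(N)$, the existence condition of [1] allows a repeated outlier only an $O(1/K)$ fraction of the sample. Moreover, every affine equivariant scatter estimator breaks down if about $(N-K)/2$ samples are replaced after the data have been seen [6].

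In Huber's model [7], matrix depth attains the optimal operator-norm rate up to a constant, when $N/K$ is large and the outlier fraction is small enough [8]; see [9] for dimension-free bounds. These estimators are not known to be efficiently computable. The polynomial-time methods of [10]–[12] use at least of order $K^2$ samples, and there is evidence that this is necessary for operator-norm accuracy at a fixed outlier fraction [13]. The closest to our algorithm is [11], which uses the same type of relative Frobenius loss. None of these results gives the exact risk for $N$ proportional to $K$.

This paper determines that risk for every outlier fraction below $1/2$ and every ratio $K/N$. It equals the minimax risk of an observer who receives only the good samples and for whom they are Gaussian. It can be approached in polynomial time with no assumption on the scatter matrix. We also show that the phenomenon extends to other losses and to regularized estimators, if exponential time is allowed. The essential assumption is that the outliers are independent of the good directions, as in Huber's model. For mean testing, this assumption is known to change the sample complexity [14].

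Several ingredients are borrowed. The outlier-free benchmark comes from the theory of triangular equivariant estimators [15], [16]. Our algorithm combines the leverage-reducing weights of [17] with filtering in the spirit of [10], [11]. Running an estimator on all subsets and then validating was used for total variation loss in [18]. Total variation is uninformative at our sample sizes, so we validate by spectrum estimation [19].

Section II gives the model and the losses. Section III states the statistical results, Section IV develops the algorithm, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|E\|_{\infty\to1}=\max_{f\in\{\pm1\}^N}\|Ef\|_1$. The pseudoinverse of $A$ is $A^+$, and $x^{(k)}$ consists of the first $k$ coordinates of $x$. ESD means empirical spectral distribution. Positive constants $c,C$ may change from line to line. They never depend on $N$, the true location and scatter, or the outliers.

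## II. Estimation Under Heavy Tails and Outliers

### A. Sample Model

We observe $x_1,\dots,x_N\in\mathbb R^K$. For an unknown set $\mathcal I$ of $n$ *inliers*,
$$x_i=\mu_0+r_iR_0^{1/2}u_i,\qquad i\in\mathcal I,\tag{1}$$
where $R_0\succ0$ and the $u_i$ are independent and uniform on the sphere of radius $\sqrt K$. The set $\mathcal I$, the radii $r_i$ and the remaining samples are arbitrary and deterministic.

Let $\mathcal M_b$ be the class of such instances with all $r_i\in[1,b]$. A common scale can be absorbed in $R_0$, so $\mathcal M_\infty$ allows arbitrary positive radii. Throughout,
$$N\to\infty,\qquad n/N\to1-\varepsilon>1/2,\qquad K/n\to\gamma\in(0,\infty).\tag{2}$$
We put $\eta=(1/2-\varepsilon)/2$. "With high probability" means with probability tending to one, uniformly over the class considered.

By conditioning, $\mathcal I$, the radii and the outliers may be random if they are independent of the $u_i$. The outliers may depend on one another and on $(\mu_0,R_0)$. Surplus inliers, or inliers with extreme radii, can be counted as outliers. Thus Huber contamination of any fixed compound-Gaussian family, including the Cauchy family, is covered by a finite $b$ after an arbitrarily small increase of $\varepsilon$.

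### B. Loss Functions

As in [1], scatter is estimated up to scale. For a nonzero estimate $\Theta\succeq0$ of $R_0^{-1}$, let
$$M(\Theta)=K\,\frac{R_0^{1/2}\Theta R_0^{1/2}}{\operatorname{Tr}(\Theta R_0)}.$$
Denote its condition number by $\kappa(\Theta)$ and its ESD by $\nu$. The *relative Frobenius loss* is
$$L_F(\Theta)=\frac1K\min_{s>0}\|sM(\Theta)-I\|_F^2=1-\frac{(\operatorname{Tr}\Theta R_0)^2}{K\operatorname{Tr}[(\Theta R_0)^2]}\in[0,1].\tag{3}$$
For $\gamma<1$, the inverse sample covariance of $n$ clean Gaussian samples has $L_F\to\gamma$.

A *spectral loss* is a functional $L(\Theta)=L(\nu)$ that is weakly continuous on the measures supported in each compact subset of $(0,\infty)$. Examples are $L_F$, the scale-optimized Kullback–Leibler loss $-\int\log\lambda\,d\nu$, and its symmetrized version $(\int\lambda^{-1}d\nu)^{1/2}-1$. The last is a scale-free form of the scatter error used in [1].

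## III. The Statistical Cost of Outliers

### A. Minimax Risk

Define
$$\varphi(\gamma)=1-\frac1\gamma\int_0^{\min(\gamma,1)}(1-x)^2dx=\begin{cases}\gamma-\gamma^2/3,&\gamma\le1,\\ 1-1/(3\gamma),&\gamma\ge1.\end{cases}$$

**Theorem 1:** Under (2), for every $b\in(1,\infty)$,
$$\lim_{N\to\infty}\ \inf_{\hat\Theta}\ \sup_{\mathcal M_b}\ \mathbb E\,L_F(\hat\Theta)=\varphi(\gamma).$$
The lower bound holds even for Gaussian inliers with known $\mathcal I$ and $\mu_0$. For every $\delta>0$, a deterministic polynomial-time estimator that is given $n$, but not $b$, has maximum risk at most $\varphi(\gamma)+\delta$ for large $N$.

*Proof:* See Appendix A for the lower bound and Section IV-C for the upper bound. ∎

### B. Robust Versions of Regularized Estimators

Theorem 1 assumes no prior information. With a good target, a shrinkage estimator can do better. The next result preserves such gains in the presence of outliers.

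**Theorem 2:** Assume (2). Fix $B\ge1$, $\delta\in(0,1)$ and a spectral loss $L$. Hold out a uniformly random set $V$ of $\lceil\delta N\rceil$ indices. Let $\mathcal L$ be any list of at most $e^{BN}$ positive definite matrices computed from the other samples. There is a rule returning $\hat\Theta\in\mathcal L$ and $\hat\mu$ for which the following holds with high probability over $\mathcal M_\infty$. If some $\Theta\in\mathcal L$ has $\kappa(\Theta)\le B$, then
$$L(\hat\Theta)\le\min\{L(\Theta):\Theta\in\mathcal L,\ \kappa(\Theta)\le B\}+\delta,$$
$$\kappa(\hat\Theta)\le C,\qquad\|R_0^{-1/2}(\hat\mu-\mu_0)\|\le C\bar r.$$
Here $\bar r$ is the $\lceil(1/2+\eta)N\rceil$-th smallest inlier radius. The rule is affine equivariant if the list is.

*Proof:* See Appendix B. ∎

To make a given estimator robust, for example that of [1], list the inverses of its outputs on all subsets of the samples outside $V$ and over a fixed grid of tuning parameters. Among these outputs are those computed from exactly the inliers outside $V$. The rule does as well, up to $\delta$, as the best of them with $\kappa\le B$. The theorem holds because the list has only $e^{O(N)}$ members, while spectral statistics of the holdout concentrate at speed $N^2$.

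**Corollary 3:** Assume (2) with $\gamma<1$, and let $b<\infty$. For a spectral loss $L$, let $L_\gamma$ be its limit for the inverse sample covariance of $n$ clean Gaussian samples. For every $\delta>0$, a randomized affine equivariant estimator satisfies, with high probability over $\mathcal M_b$,
$$L(\hat\Theta)\le L_\gamma+\delta,\qquad\kappa(\hat\Theta)\le C,\qquad\|R_0^{-1/2}(\hat\mu-\mu_0)\|\le C.$$

*Proof:* Take $\mu_0=0$ and $R_0=I$, and use a small $\delta'$ in Theorem 2. List the inverses of all nonsingular weighted sample covariances whose weights are zero or powers of $1+\delta'$ in $[b^{-2},1]$.

The quadratic form $z\mapsto\min_m\sum w_i(z^Tx_i-m)^2$ is monotone in $w$. Hence, up to scale, one listed covariance is within a factor $1+\delta'$ of $U^T(I-aa^T/\|a\|^2)U$. Here $U$ has rows $u_i^T$ and $a_i=1/r_i$, for $i\in\mathcal I\setminus V$.

By (9) in the Appendix, this matrix is within $o(N)$ in operator norm of a Wishart matrix with $(1-\delta'+o(1))n$ degrees of freedom. For small $\delta'$, the corresponding list member therefore has bounded $\kappa$ and loss at most $L_\gamma+\delta/2$. Apply Theorem 2. ∎

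Corollary 3 needs only $\lim K/N<1-\varepsilon$. For data-dependent outliers, [6] excludes its conclusion once $\lim K/N>1-2\varepsilon$, so independence cannot be dropped.

### C. The Condition Number

On clean Gaussian data, the sample covariance has $\kappa=O((1-\gamma)^{-2})$. With outliers, the best bound is exponentially larger as $\gamma\uparrow1$.

**Proposition 4:** Assume (2) with $\varepsilon>0$ and $1-\varepsilon/4\le\gamma<1$, and let $b>1$. No estimator satisfies $\kappa(\hat\Theta)<\exp\{\varepsilon^2/(8(1-\gamma))\}$ with high probability over $\mathcal M_b$.

*Proof:* Put $\kappa_0=\exp\{\varepsilon^2/(4(1-\gamma))\}$ and $\lambda=1-1/\kappa_0$. Under $\mathbb P$, let all samples be standard Gaussian. Under $\mathbb Q$, draw $\mathcal I$ and a unit vector $z$ uniformly, and change the inlier covariance to $I-\lambda zz^T$. Up to events of vanishing probability, both laws are mixtures of instances of $\mathcal M_b$.

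A Gaussian integral gives
$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=\mathbb E\,(1-\lambda^2(z^Tz')^2)^{-s/2},\qquad s=|\mathcal I\cap\mathcal I'|,$$
where primes denote independent copies. Let $s_0=(2\gamma-1)n$. Hoeffding's inequality bounds the probability of $s>s_0$ by $e^{-(\varepsilon^2/2+o(1))n}$. The second moment is therefore at most
$$\mathbb E(1-(z^Tz')^2)^{-s_0/2}\,\big(1+\kappa_0^{(1-\gamma)n}e^{-(\varepsilon^2/2+o(1))n}\big).$$
This is bounded, because $(z^Tz')^2$ is $\mathrm{Beta}(1/2,(K-1)/2)$ and $\lim s_0/K<1$.

An estimator with the stated property has ordinary condition number below $\sqrt{\kappa_0}$ with $\mathbb P$-probability tending to one. By Cauchy–Schwarz, the same holds under $\mathbb Q$. There it forces $\kappa(\hat\Theta)>\sqrt{\kappa_0}$, a contradiction. ∎

## IV. Algorithm

### A. Leverages and Affinities

Fix $q$ and choose levels $0=k_0<k_1<\dots<k_q\le K$. Put $\beta_j=k_j/n$, and assume that $\beta_1,\dots,\beta_q$ converge to distinct limits in $(0,1)$.

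For weights $w\in[0,1]^N$, let $A_j$ have rows $\sqrt{w_i}\,[x_i^{(k_j)};1]^T$. Let $P_j$ be the orthogonal projector onto its column space, and let $\ell_{ji}=(P_j)_{ii}$ be the *leverages*. For $k_j=K$, the Cauchy MLE corresponds to weights that make all leverages equal. We require only an upper bound on the leverages, and add a test on the off-diagonal entries.

For levels $j\le l$, define a matrix $H$ and a vector $v$ by
$$H_{im}=(P_j)_{im}(P_l)_{im}\ \ (i\ne m),\qquad H_{ii}=0,\qquad v_i=\ell_{li}(1-\ell_{ji}).$$
For $f\in\{\pm1\}^N$, put
$$\theta(f)=\operatorname{median}\{(Hf)_i/v_i:v_i>0\},\qquad e(f)=Hf-\theta(f)v,$$
and set
$$s_{jl}=\theta(\mathbf 1),\qquad E=H-s_{jl}\frac{vv^T}{\mathbf 1^Tv}.$$
If $v=0$, we take $\theta=0$ and $E=0$.

We will show that $(Hf)_i/v_i$ is nearly the same for almost all inliers, whatever the outliers are. Samples far from the median can therefore be deleted. When few such samples remain, $H$ is close to a rank-one matrix, and this controls the loss.

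To find a revealing $f$, we use the theorem of Alon and Naor [21]: a deterministic polynomial-time algorithm, based on semidefinite programming, finds $f\in\{\pm1\}^N$ with
$$\|Ef\|_1\ge\rho\|E\|_{\infty\to1},\tag{4}$$
where $\rho>0$ is an absolute constant.

### B. The Iteration

Set $\xi=1/\lceil N^{1/7}\rceil$ and
$$p_j=(1-\beta_{j-1})(1-\beta_j),\qquad p_{q+1}=0,\qquad\pi_j=\beta_j(p_j-p_{j+1})>0.$$

**Algorithm 1: Reweighting and Trimming**

1) Start from $w=\mathbf 1$.

2) While $\ell_{ji}>\beta_j+\xi$ for some $j$ and $i$, take the first such $i$ and multiply $w_i$ by $1-\xi/2$. Set $w_i=0$ if it falls below $1/N$.

3) For each $j\le l$, find $f$ satisfying (4). Mark every $i$ with $|e_i(f)|>\xi$ or $|e_i(\mathbf 1)|>\xi$.

4) If at least $\xi N$ samples were marked in this pass, set their weights to zero and return to Step 2.

5) Let $\hat\mu$ and $R_w$ be the mean and covariance of the samples under the weights $w_i/\sum_mw_m$. Let $\Theta_j$ be the inverse of the leading $k_j\times k_j$ block of $R_w$, padded with zeros. Return $\hat\mu$ and
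$$\hat\Theta=\sum_{j=1}^q\frac{\pi_j}{s_{jq}}\Theta_j.$$

If Step 5 does not define a nonzero positive semidefinite matrix, the output is arbitrary.

**Lemma 5:** On every input, Algorithm 1 makes $O(N\log N/\xi)$ updates in Step 2 and at most $1/\xi$ returns from Step 4. At termination, $\|E\|_{\infty\to1}\le9\xi N/\rho$ for all $j\le l$.

*Proof:* Each weight can be reduced $O(\log N/\xi)$ times. A sample of weight zero is never marked, so every return deletes at least $\xi N$ new samples.

The column spaces are nested, so $\ell_{ji}\le\ell_{li}$. By Cauchy–Schwarz,
$$|(Hf)_i|\le\sqrt{\ell_{ji}(1-\ell_{ji})\ell_{li}(1-\ell_{li})}\le v_i.$$
Hence $|\theta(f)|\le1$ and $|e_i(f)|\le2$. At termination, both $\|e(f)\|_1$ and $\|e(\mathbf 1)\|_1$ are thus at most $3\xi N$. Since $\mathbf 1^THf=f^TH\mathbf 1$,
$$Ef=e(f)+\frac{f^Te(\mathbf 1)-\mathbf 1^Te(f)}{\mathbf 1^Tv}\,v.$$
Therefore $\|Ef\|_1\le9\xi N$, and (4) finishes the proof. ∎

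### C. Accuracy

**Theorem 6:** Assume (2), let $b<\infty$, and choose levels as in Section IV-A. Put $\Lambda=\sum_jp_j(\beta_j-\beta_{j-1})$. With high probability over $\mathcal M_b$, Algorithm 1 satisfies
$$L_F(\hat\Theta)\le1-\frac nK\Lambda+CN^{-1/7},\tag{5}$$
$$\hat\Theta\preceq CR_0^{-1},\qquad(\hat\mu-\mu_0)^T\hat\Theta(\hat\mu-\mu_0)\le C.\tag{6}$$

*Proof:* See Appendix C. ∎

To obtain the upper bound of Theorem 1, take $k_j=\lfloor j\min(K,n)/(q+1)\rfloor$. Then $\Lambda$ is a Riemann sum, and
$$\Lambda=\int_0^{\min(\gamma,1)}(1-x)^2dx+O(1/q)+o(1).\tag{7}$$
Since $L_F\le1$, a large fixed $q$ gives maximum risk at most $\varphi(\gamma)+\delta$.

For $\gamma<1$, the single level $k_1=K$ is also of interest. The estimator $(\hat\mu,R_w)$ is then affine equivariant, and
$$L_F(R_w^{-1})\le K/n+CN^{-1/7}.\tag{8}$$
Thus a weighted covariance of the contaminated heavy-tailed data matches the sample covariance of $n$ clean Gaussian samples.

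These guarantees allow the scatter to be greatly overestimated in some directions, and $\hat\Theta$ is singular when $k_q<K$. The location error in (6) is measured in the estimated metric. This is why Theorem 6 is consistent with the hardness results of [13].

## V. Conclusion

When dimension and sample size are proportional, a minority of independent outliers leaves the limiting minimax Frobenius risk of the inliers unchanged. For radii of bounded ratio, this risk has the Gaussian value $\varphi(\gamma)$ and can be approached in polynomial time. With exponential time, any spectral loss of a well-conditioned estimator can be preserved, although its condition number may have to increase. The results are asymptotic, and we have not studied the numerical behavior of Algorithm 1 at moderate dimensions.

## Appendix

We use two standard facts about a standard Gaussian matrix $G$ [24].

(F1) If $G$ is $p\times k$, its singular values lie within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

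(F2) If $F$ is $\lambda$-Lipschitz in Frobenius norm on a set $\Omega$, and $\mathbb P(G\in\Omega,F(G)\le a)\ge1/2$, then $\mathbb P(G\in\Omega,F(G)>a+t)\le e^{-t^2/(2\lambda^2)}$. This is Gaussian concentration applied to a Lipschitz extension of $F$.

Write $u_i=\sqrt K g_i/\|g_i\|$ with standard Gaussian $g_i$, and let $U$ and $G$ have these rows. With high probability, $\max_i|\|g_i\|-\sqrt K|\le C\sqrt{\log N}$. Together with (F1), this gives
$$\|G\|\le C\sqrt N,\qquad\|U-G\|\le C\sqrt{\log N},\qquad\|U-G\|_F\le C\Delta,\tag{9}$$
where $\Delta=\sqrt{N\log N}$.

### A. Proof for the Lower Bound in Theorem 1

Put $\mu_0$ and all outliers at the origin, and draw the inliers from $\mathcal N(0,R)$. The ratio of their radii tends to one, and $L_F$ is bounded. It therefore suffices to bound the risk of an estimator $\hat\Theta$ based on $n$ clean Gaussian samples.

*Step 1: Estimating the scale.* Let $M=R^{1/2}\hat\Theta R^{1/2}$, $a_1=\operatorname{Tr}M$ and $a_2=\operatorname{Tr}M^2$. Take $t=\lceil\sqrt N\rceil$ further independent triples $(x,x',x'')$ of clean samples. Let $\hat a_1$ and $\hat a_2$ be the averages of $x^T\hat\Theta x$ and $(x'^T\hat\Theta x'')^2$. Given $\hat\Theta$, the ratios $\hat a_1/a_1$ and $\hat a_2/a_2$ are independent, with mean one and variance at most $8/t$.

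Each term $\zeta$ in the average $\hat a_2/a_2$ is a $\chi_1^2$ variable times an independent convex combination of $\chi_1^2$ variables. By Jensen's inequality, $\mathbb E\zeta^{-1/4}\le C$. The arithmetic–geometric mean inequality gives, for $t\ge16$,
$$\mathbb E(\hat a_2/a_2)^{-4}\le(\mathbb E\zeta^{-4/t})^t\le(\mathbb E\zeta^{-1/4})^{16}.$$
Consequently $Y=(\hat a_1/a_1)(a_2/\hat a_2)$ tends to one in mean square, uniformly in $M$. Also,
$$\|(\hat a_1/\hat a_2)M-I\|_F^2=KL_F(\hat\Theta)+(a_1^2/a_2)(Y-1)^2,$$
and $a_1^2/a_2\le K$. It remains to show that, with $m=n+3t$ samples, the minimax risk for the loss $\|R^{1/2}\Theta R^{1/2}-I\|_F^2$ is at least $K(\varphi(\gamma)-o(1))$.

*Step 2: Equivariance.* Let $X$ be the $m\times K$ data matrix. The problem is invariant under $X\mapsto OXA$ and $\Theta\mapsto A^{-1}\Theta A^{-T}$, where $O$ is orthogonal and $A$ is invertible upper triangular. This group is amenable, the model is dominated, and the loss is continuous with compact sublevel sets. Under these conditions, the Hunt–Stein theorem [22] states that restricting to equivariant rules does not increase the minimax risk. By convexity of the loss, nonrandomized rules suffice.

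Almost all $X$ lie in the orbit of the rectangular identity matrix. An equivariant rule is determined by its value $\Psi\succeq0$ at that matrix. The stabilizer contains sign changes, so $\Psi$ is diagonal. If $K>m$, it also contains all rescalings of the last $K-m$ coordinates, so the corresponding entries of $\Psi$ vanish. The rule therefore has the form
$$\sum_{j\le\min(K,m)}\psi_j(Q_j-Q_{j-1}),\qquad\psi_j\ge0,$$
where $Q_j$ is the zero-padded inverse of the leading $j\times j$ block of $X^TX$, and $Q_0=0$.

Evaluate its risk at $R=I$. Each $Q_j-Q_{j-1}$ is positive semidefinite, and its $(j,j)$ entry is distributed as $1/\chi^2_{m-j+1}$. Finite risk thus requires $\psi_j=0$ for $j>m-4$.

*Step 3: The risk.* For $j\le m-4$, put $Y_j=(m-j-1)Q_j$. The inverse Wishart moments give $\mathbb E\operatorname{Tr}Y_j=j$ and
$$\tau_j:=\mathbb E\operatorname{Tr}Y_j^2=\frac{j(m-1)(m-j-1)}{(m-j)(m-j-3)}=\frac{m-1}3\Big(\frac j{m-j}+\frac{2j}{m-3-j}\Big).$$
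In particular, $\tau_j-\tau_{j-1}\ge(m-1)(m-3)/(m-j+1)^2$.

For $j<k$, block inversion shows that the leading $j\times j$ block of $Q_k$ has conditional mean
$$Q_j\Big(1+\frac{k-j}{m-k-1}\Big)$$
given the first $j$ columns of $X$. Hence $\mathbb E\operatorname{Tr}(Y_jY_k)=\tau_j$. The increments $Y_j-Y_{j-1}$ are therefore orthogonal in mean square, and each has expected trace one.

Our rule is a linear combination of these increments. Minimizing over each coefficient bounds its risk below by
$$K-\sum_{j\le\min(K,m-4)}\frac1{\tau_j-\tau_{j-1}}\ge K(\varphi(\gamma)-o(1)).\qquad∎$$

### B. Proof for Theorem 2

The selection rule below is affine invariant, so take $\mu_0=0$ and $R_0=I$.

*Step 1: A robust summary.* Let $t=|V|$, and call a subset of $V$ *large* if it has at least $(1+\eta)t/2$ elements. With high probability, $V\cap\mathcal I$ is large. Condition on such a $V$ and on the samples outside it.

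A *block* is a subset of $V$ of size $2k$, where $k=\lfloor\eta t/2\rfloor$. It is *clean* if it lies in $\mathcal I$. For a statistic $\phi$ of blocks, define
$$\langle\phi\rangle=\min_{V'\text{ large}}\ \max_{\text{blocks }D\subset V'}\phi(D).$$
Every large set contains a clean block, and $V\cap\mathcal I$ contains only clean blocks. Hence $\langle\phi\rangle$ lies between the minimum and maximum of $\phi$ over clean blocks.

There are at most $e^{(2B+1)N}$ choices of a block and two list members. Call an event *overwhelming* if it fails with probability $O(e^{-(2B+2)N})$. A bound that holds overwhelmingly for each fixed choice with a clean block then holds for all the summaries $\langle\phi\rangle$ simultaneously, with high probability.

Pair consecutive indices of a block and form the differences $y_1,\dots,y_k$ of the paired samples. Define
$$S_\Theta=\frac Kk\sum_{i=1}^k\frac{\Theta^{1/2}y_iy_i^T\Theta^{1/2}}{y_i^T\Theta y_i},\qquad\sigma_{\Theta,\Theta'}=\operatorname*{median}_i\frac{y_i^T\Theta'y_i}{y_i^T\Theta y_i}.$$
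Set both to zero if a difference vanishes. In a clean block, the directions of the $y_i$ are independent and uniform. We may therefore replace the $y_i$ by the rows $g_i$ of a standard Gaussian matrix $G$.

*Step 2: The condition number.* For $M\succeq0$ with trace $K$ and a standard Gaussian vector $g$,
$$\mathbb P(g^TMg\ge K/s)\le s,\qquad\mathbb P(g^TMg\le sK)\le\sqrt{es}.\tag{10}$$
The second bound follows from $\mathbb Ee^{-g^TMg/(2sK)}\le(1+1/s)^{-1/2}$.

An event of probability $p$ occurs for at least half of the $g_i$ with probability at most $2^kp^{k/2}$. Take $p$ to be a small constant. Apply this to (10), and to the event that the component of $g_i$ along a top eigenvector of $M(\Theta)$ is small. Overwhelmingly,
$$\|S_\Theta\|\ge c\|M(\Theta)\|,\qquad c\le\sigma_{\Theta,\Theta'}\frac{\operatorname{Tr}\Theta}{\operatorname{Tr}\Theta'}\le C.\tag{11}$$

For suitable constants, the event
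$$\Omega=\{\|G\|\le C\sqrt N,\ \min_i\|g_i\|^2\ge cK\}$$
is also overwhelming, by (F1) and $\mathbb P(\|g\|^2\le cK)\le(ec)^{K/2}$. On $\Omega$, the bound $\kappa(\Theta)\le B$ implies $\|S_\Theta\|\le C_1$ for a constant $C_1$.

Define
$$\mathcal L_1=\{\Theta\in\mathcal L:\langle\|S_\Theta\|\rangle\le C_1\},$$
$$\mathcal L_2=\{\Theta\in\mathcal L_1:\Theta'\preceq C_2\langle\sigma_{\Theta,\Theta'}\rangle\Theta\ \text{ for all }\Theta'\in\mathcal L_1\}.$$
By (11), all members of $\mathcal L_1$ satisfy $M(\Theta)\preceq CI$. Any $\Theta_*\in\mathcal L$ with $\kappa(\Theta_*)\le B$ belongs to $\mathcal L_1$ and has $M(\Theta_*)\succeq I/B$. It therefore belongs to $\mathcal L_2$ if $C_2$ is a large enough constant.

Conversely, testing $\Theta\in\mathcal L_2$ against $\Theta_*$ gives $M(\Theta_*)\preceq CM(\Theta)$. Hence, for all $\Theta\in\mathcal L_2$, the spectrum of $M(\Theta)$ lies in a fixed interval $[1/C_3,C_3]$.

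*Step 3: The loss.* Let $\mathcal K$ be the set of probability measures on $[1/C_3,C_3]$ with mean one. It is compact in the Wasserstein distance $W_1$.

We use the generalized Marchenko–Pastur theorem [23, Ch. 4]. If $K/k$ converges and the ESD of $M$ converges to $\nu\in\mathcal K$, then the ESD of $M^{1/2}G^TGM^{1/2}/k$ converges almost surely to a law $\Phi(\nu)$. The $p$th moment of $\Phi(\nu)$ equals that of $\nu$ plus a polynomial in the lower moments of $\nu$. Thus $\Phi$ is continuous and injective on $\mathcal K$. Extend $L\circ\Phi^{-1}$ to a $W_1$-continuous function $\tilde L$ by Tietze's theorem.

Fix $\Theta$ such that $M=M(\Theta)$ has ESD $\nu\in\mathcal K$, and put
$$F(G)=W_1(\operatorname{ESD}(S_\Theta),\Phi(\nu)).$$
We have $\max_i|g_i^TMg_i/K-1|\to0$ in probability. The theorem just quoted and compactness therefore give $F\to0$ in probability, uniformly in $M$.

For $G,G'\in\Omega$, the corresponding matrices $S_\Theta$ differ by at most $C\|G-G'\|_F/\sqrt N$ in Frobenius norm. By the Hoffman–Wielandt inequality, $F$ is $C/N$-Lipschitz on $\Omega$. By (F2), $\mathbb P(\Omega\cap\{F>\delta'\})\le e^{-cN^2}$ for every fixed $\delta'>0$ and large $N$. Taking $\delta'$ small, we obtain overwhelmingly
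$$|\tilde L(\operatorname{ESD}(S_\Theta))-L(\Theta)|\le\delta/2.$$
Choose $\hat\Theta$ to minimize $\langle\tilde L(\operatorname{ESD}(S_\Theta))\rangle$ over $\mathcal L_2$, or take the first list member if $\mathcal L_2$ is empty. Both assertions on $\hat\Theta$ follow.

*Step 4: The location.* This is the resilience argument of [20]. Among all sets of $\lceil(1/2+\eta)N\rceil$ samples, choose one whose sample covariance $\Sigma$ minimizes $\|\hat\Theta^{1/2}\Sigma\hat\Theta^{1/2}\|$. Let $\hat\mu$ be its mean.

By (9), the set of inliers with the smallest radii has covariance of norm at most $C\bar r^2$ and mean of norm at most $C\bar r$. Since $\kappa(\hat\Theta)\le C$, the chosen set also has covariance of norm at most $C\bar r^2$. The two sets share at least $2\eta N$ samples. By Cauchy–Schwarz, the mean of the shared samples is within $C\bar r$ of both means. Hence $\|\hat\mu\|\le C\bar r$. ∎

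### C. Proof for Theorem 6

The projectors $P_j$ are invariant under translations and invertible lower triangular maps of the samples. We may therefore take $\mu_0=0$ and $R_0=I$.

For matrices $A,A'$ of full column rank, with projectors $P,P'$, we have
$$(I-P)P'=(I-P)(A'-A)A'^+,\qquad P-P'=P(I-P')-(I-P)P',$$
$$A^+-A'^+=A^+(A'-A)A'^++A^+P(I-P').$$
If both smallest singular values are at least $c\sqrt N$, it follows that
$$\|P-P'\|_F\le\frac C{\sqrt N}\|A-A'\|_F,\qquad\|A^+-A'^+\|_F\le\frac CN\|A-A'\|_F,\tag{12}$$
and likewise in operator norm. These bounds do not involve $\|A\|$, so the size of the outliers plays no role.

Let $Z$ be a matrix with rows $z_i^T$, $i\in\mathcal I$. For $J\subset\mathcal I$, let $\Gamma_{j,J}(Z)$ have rows $[z_i^{(k_j)};1/r_i]^T$, $i\in J$. Let $\Omega$ be the set of $Z$ for which $\Gamma_{j,J}(Z)$ has smallest singular value at least $c_0\sqrt N$, for all $j$ and all $J$ with $|\mathcal I\setminus J|\le N^{4/5}+1$.

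**Lemma 7:** For a small constant $c_0$, with high probability $G,U\in\Omega$ and, for all these $j$ and $J$, every leverage of $\Gamma_{j,J}(U)$ is at most $\beta_j+\xi/4$.

*Proof:* Write $\Gamma_{j,J}(G)=[G_J,a]$. Projecting onto $a^\perp$ and applying (F1) gives $\|G_Jz+at\|\ge c\sqrt N\|z\|$ for all $(z,t)$, except with probability $e^{-cN}$. There are only $e^{o(N)}$ sets $J$, so this holds for all of them. By (9), we also have $\|G_Jz+at\|\ge\|a\||t|-C\sqrt N\|z\|$. These two bounds give $G\in\Omega$. After decreasing $c_0$, (9) gives $U\in\Omega$.

For $J=\mathcal I$, the projector $P$ of $[G_J,a]$ is $aa^T/\|a\|^2$ plus a uniformly random rank-$k_j$ projector in $a^\perp$. Beta tail bounds and polarization give, with high probability,
$$\max_{i,m}|P_{im}-\beta_j1_{\{i=m\}}|\le C\sqrt{\log N/N}.$$
After the rows in $D=\mathcal I\setminus J$ are deleted, the leverage of $i\in J$ is
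$$P_{ii}+P_{iD}(I-P_{DD})^{-1}P_{Di}.$$
Moreover,
$$1-\|P_{DD}\|=\min_{y\ne0}\frac{\|\Gamma_{j,J}y\|^2}{\|\Gamma_{j,\mathcal I}y\|^2}\ge c.$$
The leverage is therefore at most $\beta_j+CN^{-1/5}\log N$. By (9) and (12), replacing $G$ with $U$ changes it by $O(\sqrt{\log N/N})$. Both errors are $o(\xi)$. ∎

For a weight vector $w$, put $J=\{i\in\mathcal I:w_i>0\}$ and $d_i=w_ir_i^2\le b^2$. Call $w$ *admissible* if its entries are zero or powers of $1-\xi/2$ in $[1/N,1]$, and
$$|\mathcal I\setminus J|\le N^{4/5},\qquad d_i\ge1\quad(i\in J).\tag{13}$$

Let $B_j$ be the $K\times N$ matrix formed by the first $k_j$ rows of $A_j^+$, followed by zero rows. Denote its columns by $b_{ji}$. Block inversion gives $\Theta_j=(\sum_iw_i)B_jB_j^T$. For $j\le l$, set
$$T_j=\|B_j\|_F^2,\qquad T_{jl}=\operatorname{Tr}(B_jB_j^TB_lB_l^T),$$
$$T(f)=\sum_{i=1}^Nf_ib_{ji}^Tb_{li},\qquad h_i=d_i(1-\ell_{ji})(1-\ell_{li}).$$

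**Lemma 8:** With high probability, simultaneously for all admissible $w$, all $j\le l$ and all $f\in\{-1,0,1\}^N$,
$$\sum_{i\in J}\Big(|\ell_{li}-(1-\ell_{li})d_iT_l|+|(Hf)_i-h_iT(f)|+N|b_{ji}^Tb_{li}-h_iT_{jl}|\Big)\le C\Delta.\tag{14}$$

*Proof:* Fix $w,j,l,f$. Let $F(Z)$ be the left side of (14) when the inliers are $r_iz_i$. On $\Omega$, (13) gives
$$A_j^TA_j\succeq\Gamma_{j,J}^T\Gamma_{j,J}\succeq c_0^2NI.\tag{15}$$
The bound $c_0^2NI$ persists after any one inlier is deleted. In particular, $\|B_j\|\le C/\sqrt N$, so $T_j\le C$, $|T(f)|\le C$ and $T_{jl}\le C/N$.

*Lipschitz bound.* Consider two points of $\Omega$ at Frobenius distance $t$. By (12), $P_j$ changes by at most $Ct/\sqrt N$ and $B_j$ by at most $Ct/N$, in Frobenius norm. Note that
$$(Hf)_i=(P_j\operatorname{diag}(f)P_l)_{ii}-f_i\ell_{ji}\ell_{li}.$$
By Cauchy–Schwarz, the vectors $(\ell_{ji})_i$, $Hf$ and $(Nb_{ji}^Tb_{li})_i$ change by at most $Ct$ in $\ell_1$ norm. The scalars $T_l$, $T(f)$ and $NT_{jl}$ change by at most $Ct/N$. Hence $F$ is $C$-Lipschitz on $\Omega$.

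*Expectation.* Take $Z=G$. Let $a_i=\sqrt{w_i}[x_i;1]$, $W_f=\sum_if_ia_ia_i^T$ and $\Pi=\operatorname{diag}(I_K,0)$. Let $Q_j$ be $(A_j^TA_j)^{-1}$, placed on the coordinates $1,\dots,k_j,K+1$ and padded with zeros. Then
$$T_l=\operatorname{Tr}(\Pi Q_l),\qquad T(f)=\operatorname{Tr}(\Pi Q_jW_fQ_l),\qquad T_{jl}=\operatorname{Tr}(\Pi Q_j\Pi Q_l).\tag{16}$$
Fix $i\in J$, and use primes for the matrices computed without sample $i$. The Sherman–Morrison formula gives $Q_ja_i=(1-\ell_{ji})Q_j'a_i$. Therefore
$$\begin{aligned}
\ell_{li}&=(1-\ell_{li})\,a_i^TQ_l'a_i,\\
(Hf)_i&=(1-\ell_{ji})(1-\ell_{li})\,a_i^TQ_j'W_f'Q_l'a_i,\\
b_{ji}^Tb_{li}&=(1-\ell_{ji})(1-\ell_{li})\,a_i^TQ_j'\Pi Q_l'a_i.
\end{aligned}$$

Let $Y$ be any of $Q_l'$, $Q_j'W_f'Q_l'$ and $NQ_j'\Pi Q_l'$. It is independent of $g_i$, and $\|Y\|\le C/N$ on $\Omega$. For the middle matrix, this holds because it is $A_j'^+\operatorname{diag}(f)(A_l'^+)^T$ up to padding. Since $a_i=[\sqrt{d_i}\,g_i;\sqrt{w_i}]$, the variance formula for Gaussian quadratic forms gives
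$$\mathbb E\big[\,|a_i^TYa_i-d_i\operatorname{Tr}(\Pi Y)|\ \big|\ Y\big]\le C\sqrt N\|Y\|.$$

Removing the primes changes $Y$ by a matrix of rank at most three, with norm at most $C/N$ on $\Omega$. It therefore changes the trace by $O(1/N)$. Since $\Omega$ is contained in the event $\{\|Y\|\le C/N\}$, which is independent of $g_i$, summing over $i$ gives $\mathbb E[F(G)1_\Omega]\le C\sqrt N$.

*Union bound.* By Markov's inequality and (F2),
$$\mathbb P(G\in\Omega,\ F(G)>C\Delta)\le N^{-2N}.$$
For large $N$ there are at most $q^2(3N)^N$ choices of $(w,j,l,f)$. So the bound holds for all of them with high probability. Lemma 7, (9) and the Lipschitz bound transfer it from $G$ to $U$. ∎

The rest of the proof is deterministic, on the events of Lemmas 7 and 8.

*Step 1: Reweighting preserves admissibility.* The initial weights are admissible. Suppose that $w$ is admissible, $i\in J$ and $\ell_{ji}>\beta_j+\xi$. By (15) and Lemma 7, $\ell_{ji}\le d_i(\beta_j+\xi/4)$. Hence
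$$(1-\xi/2)d_i>\frac{(1-\xi/2)(\beta_j+\xi)}{\beta_j+\xi/4}\ge1.$$
The new weight is at least $b^{-2}>1/N$, so (13) is preserved.

*Step 2: Consequences of the leverage bound.* Suppose that $w$ is admissible and $\ell_{ji}\le\beta_j+\xi$ for all $j,i$. The leverages at level $l$ sum to $k_l+1$, so
$$\sum_{i\in J}\ell_{li}\ge k_l-(N-n)(\beta_l+\xi)\ge\beta_l(2n-N)-\xi N\ge cN.$$
The first term of (14) then gives $T_l\ge c$. It also gives $\sum_{i\in J}|v_i-h_iT_l|\le C\Delta$. Since $h_i\ge c$, all but $O(\Delta)$ indices of $J$ have $v_i\ge c$. Substituting into the other two terms of (14) yields
$$\sum_{i\in J}\Big|(Hf)_i-v_i\frac{T(f)}{T_l}\Big|\le C\Delta,\qquad\sum_{i\in J}\Big|b_{ji}^Tb_{li}-v_i\frac{T_{jl}}{T_l}\Big|\le\frac{C\Delta}N.\tag{17}$$

For large $N$, $|J|\ge(1/2+\eta)N$. By (17) and Markov's inequality, more than $N/2$ of the ratios $(Hf)_i/v_i$ lie within $C\Delta/N$ of $T(f)/T_l$. Thus, for all $f\in\{\pm1\}^N$,
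$$\theta(f)=T(f)/T_l+O(\Delta/N),\qquad\sum_{i\in J}|e_i(f)|\le C\Delta.\tag{18}$$
The coordinate sets are nested, so $Q_jW_{\mathbf 1}Q_l=Q_j$. By (16), $T(\mathbf 1)=T_j$, and therefore
$$s_{jl}=T_j/T_l+O(\Delta/N).\tag{19}$$

*Step 3: Trimming preserves admissibility.* By (18), each pass marks at most $C\Delta/\xi$ inliers. By Lemma 5, the total number deleted is at most
$$C\Delta/\xi^2=O(N^{11/14}\sqrt{\log N})=o(N^{4/5}).$$
By induction on the passes, the weights are admissible throughout the algorithm.

*Step 4: The loss at termination.* Let $\mathbf 1_J$ be the indicator of $J$, and put $v_J=\mathbf 1_J^Tv\ge cN$. Both parts of (17), with $f=\mathbf 1_J$, give
$$\mathbf 1_J^TH\mathbf 1_J=v_J^2\,\frac{T_{jl}}{T_l^2}+O(\Delta).$$
On the other hand, Lemma 5 and (19) give
$$\mathbf 1_J^TH\mathbf 1_J=\frac{T_j}{T_l}\,\frac{v_J^2}{\mathbf 1^Tv}+O(\xi N).$$
The leverage bound implies $\mathbf 1^Tv\ge k_l(1-\beta_j-\xi)$. Comparing the two expressions, we obtain
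$$\frac{\operatorname{Tr}(\Theta_j\Theta_l)}{\operatorname{Tr}\Theta_j\operatorname{Tr}\Theta_l}=\frac{T_{jl}}{T_jT_l}\le\frac{1+C\xi}{n\beta_l(1-\beta_j)},\qquad j\le l.\tag{20}$$

Put $t_j=\beta_j/(1-\beta_j)$, so that $t_j-t_{j-1}=(\beta_j-\beta_{j-1})/p_j$. Summation by parts gives $\sum_j\pi_j=\Lambda$ and
$$\sum_{j,l}\frac{\pi_j\pi_l}{\beta_j\beta_l}\min(t_j,t_l)=\sum_jp_j^2(t_j-t_{j-1})=\Lambda.$$
By (19),
$$\frac{\hat\Theta}{\operatorname{Tr}\Theta_q}=\sum_j(1+O(\xi))\,\pi_j\frac{\Theta_j}{\operatorname{Tr}\Theta_j}.$$
This matrix has trace $(1+O(\xi))\Lambda$. Its coefficients are positive, so (20) bounds its squared Frobenius norm by $(1+C\xi)\Lambda/n$. Substituting into (3) proves (5).

Finally, (15) gives $\Theta_j\preceq CI$. The augmented-matrix identity [1, (27)] gives
$$1+\hat\mu^T\Theta_j\hat\mu=\Big(\sum_iw_i\Big)(Q_j)_{K+1,K+1}\le C.$$
Since $s_{jq}\ge c$ by (19), this proves (6). ∎
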